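# A Short Proof of Global Convergence for the Feng–Schnabel Algorithm for Block Bordered Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Schnabel gave a parallel line search algorithm for block bordered systems $F(x)=0$ that tolerates singularity of the Jacobian $J$ and of its diagonal blocks. Their main theorem states that if $J$ is bounded and Lipschitz continuous, then $J^TF$ either vanishes at some iterate or tends to zero along the iterates. Most of their proof goes into a uniform bound on the inverse of a perturbed normal matrix. This paper gives a short, self-contained proof of the same theorem, under the same assumptions, that does not use such a bound. It is enough to bound the search direction by the residual. In the one difficult case this follows by expanding a square, because the auxiliary variable of the algorithm is a block of the linearized residual.

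## 1 Introduction

A block bordered system of nonlinear equations consists of subsystems that interact only through one common group of variables and equations. The subsystems can be processed simultaneously, and Zhang, Byrd and Schnabel [9] showed how to take several inner iterations on each of them without giving up fast local convergence.

Feng and Schnabel [4] extended this approach to singular problems. Their robust method, Algorithm B, decides separately for each diagonal block, and then for the border, whether to add a perturbation. Their main result [4, Theorem 4.15] is that the method is globally convergent, in the sense that $J^TF$ vanishes at an iterate or tends to zero, whenever $J$ is bounded and Lipschitz continuous.

The difficulty is that the total perturbation $D$ may be only positive semidefinite. The proof in [4], which is the only earlier one known to us, deals with this by bounding $\|(J^TJ+D)^{-1}\|$. That takes eleven lemmas (4.3–4.13), built on formulas for inverses of partitioned matrices and on a Schur complement taken inside another Schur complement. The bound is then combined with the analysis of a simpler algorithm and with two line search theorems from Dennis and Schnabel [3].

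We show that this bound can be dispensed with. Apart from directions that pass an explicit angle test, every search direction $d$ satisfies

$$\|d\|\le K\|F\|,\qquad -(J^TF)^Td\ge c\,\|J^TF\|^2 \tag{1.1}$$

for positive constants $K$ and $c$. Since $\|F\|$ decreases, this suffices for convergence. The second inequality needs only an *upper* bound on $J^TJ+D$. The first can be read off from the elimination that the algorithm performs, once the border unknowns are bounded. These are bounded by the algorithm's own test when the border is not perturbed, and by a one-line identity when it is.

Several ingredients are known. Deducing convergence from boundedness and sufficient descent is the principle of gradient related directions; see Bertsekas [1]. Boos, Gonçalves and Bazán [2] apply it to a Levenberg–Marquardt method with a fixed singular scaling matrix, and they too bound the direction in terms of the residual; see also [5]. They assume, however, a uniform completeness condition, which is the counterpart of the bound that we avoid. Controlling the damping term through the linearized least squares problem is a familiar device in that literature [2, 8]. Our line search lemma is the classical efficiency estimate for Goldstein's rule [6, 7]. The augmented system, its relation to the perturbed normal equations, and the elementary estimates for the diagonal blocks and for the unperturbed step come from [4]. Our contribution is the direct route to (1.1) for Algorithm B. Everything that we use is proved below.

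Section 2 fixes the notation and assumptions, and Section 3 states the algorithm. Section 4 contains the proof. Section 5 compares it with the original and shows how to recover the sharper angle estimate of [4].

## 2 Background on block bordered systems

The system to be solved is

$$f_i(x_i,x_{q+1})=0,\quad i=1,\dots,q,\qquad f_{q+1}(x_1,\dots,x_{q+1})=0,$$

where $x_i$ and $f_i$ both have $n_i$ components. Put $F_1=(f_1,\dots,f_q)$, $F_2=f_{q+1}$ and $F=(F_1,F_2)$. Here and below, a list of vectors in parentheses denotes the column vector obtained by stacking them. The Jacobian of $F:\mathbb R^n\to\mathbb R^n$ has the form

$$J=\begin{pmatrix}A&B\\ C&P\end{pmatrix},\qquad A=\operatorname{diag}(A_1,\dots,A_q),\qquad A_i=\frac{\partial f_i}{\partial x_i}.$$

We write $g=J^TF$ for the gradient of $\frac12\|F\|^2$. All norms are $l_2$ norms, and omitted arguments refer to the current iterate $x$.

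Our assumptions are those of [4, Theorem 4.15]: $F$ is continuously differentiable, and there are constants $M,L>0$ such that

$$\|J(x)\|\le M,\qquad \|J(x)-J(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.1}$$

Nothing is assumed about the rank of $J$ or of its blocks, or about boundedness of the iterates.

## 3 The algorithm

The algorithm has constants $0<\alpha<\beta<\frac12$, $0<\tau_1\le1\le\tau_2$, $0<\epsilon_1<\mu_1$, $0<\epsilon_2<\mu_2$, $0<\sigma\le1$ and $\gamma\ge0$. We call a square matrix $G$ *safe* if it is nonsingular and $\|G^{-1}\|\le\gamma$.

The singular case works with a perturbation $D=\operatorname{diag}(D_1,D_2)$ and with

$$\tilde A=A^TA+D_1,\qquad \tilde B=\begin{pmatrix}A^TB& C^T\end{pmatrix},\qquad \tilde P=\begin{pmatrix}B^TB+D_2&P^T\\ P&-I\end{pmatrix},$$

$$\tilde J=\tilde P-\tilde B^T\tilde A^{-1}\tilde B,\qquad \tilde F_2=(B^TF_1,\,F_2).$$

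**Algorithm B of [4]: one iteration, from a point $x$ with $g\ne0$**

*Inner iterations.* For $i=1,\dots,q$, do the following.

- If $A_i$ is safe, set $\omega_i=0$ and compute $s_i$ with
$$f_i^TA_is_i\le-\tau_1\|f_i\|^2,\qquad \|A_is_i\|\le\tau_2\|f_i\|. \tag{3.1}$$
- Otherwise choose $\omega_i\in[\epsilon_1,\mu_1]$ and compute a vector $s_i$ by perturbed inner iterations.

Set $s=(s_1,\dots,s_q)$ and $D_1=\operatorname{diag}(\omega_1I,\dots,\omega_qI)$.

*Outer iteration, regular case.* If every $A_i$ is safe and $\hat J=P-CA^{-1}B$ is safe, take the **regular direction** $d=(u,w)$ given by

$$\hat Jw=-F_2-Cs,\qquad u=s-A^{-1}Bw. \tag{3.2}$$

*Outer iteration, singular case.* Otherwise, set $D_2=0$ if this makes $\tilde J$ safe. If it does not, set $D_2=\omega_{q+1}I$ with $\omega_{q+1}\in[\epsilon_2,\mu_2]$. Compute

$$\tilde s=-\tilde A^{-1}A^TF_1,\qquad \tilde Jz=-\tilde F_2-\tilde B^T\tilde s,\qquad u=\tilde s-\tilde A^{-1}\tilde Bz. \tag{3.3}$$

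Split $z=(w,v)$ into halves, and call $(u,w)$ the **fallback direction**. Form a second candidate $d'$ in the same way, with $s$ in place of $\tilde s$. If

$$-g^Td'>\sigma\|g\|\,\|d'\|, \tag{3.4}$$

take $d=d'$. Otherwise take $d=(u,w)$.

*Line search.* Find $\lambda>0$ with

$$-\alpha\lambda\,g^Td\ \le\ \|F(x)\|^2-\|F(x+\lambda d)\|^2\ \le\ -\beta\lambda\,g^Td, \tag{3.5}$$

and move to $x+\lambda d$. □

For a safe block, the inner iterations of [4] begin with $s_i=-A_i^{-1}f_i$, which satisfies (3.1). They make finitely many updates and retain only those that satisfy (3.1). We need no other property of the inner iterations. The candidates $d'$ and $(u,w)$ are called $\Delta X^1$ and $\Delta X^2$ in [4].

We have corrected three evident misprints in the listing of Algorithm B in [4]. It has $B^T$ for $C$ in $\hat J$, and $B_i^{-1}$ for $B_i$ in the correction step. It also has the opposite sign on $g^Td$ in the line search, which no $\lambda>0$ could then satisfy along a descent direction. In each place we follow Algorithm A of [4], with which Algorithm B is stated to coincide in the regular case.

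## 4 Global convergence analysis of the algorithm

Section 4.1 shows that the search direction exists and proves (1.1). Section 4.2 estimates the decrease obtained by the line search and deduces the theorem. We assume (2.1) throughout. Constants implied by $O(\cdot)$ depend only on $M$ and the constants of the algorithm.

### 4.1 The search direction

Each diagonal block $A_i^TA_i+\omega_iI$ of $\tilde A$ has least eigenvalue at least $\gamma^{-2}$ if $A_i$ is safe, and at least $\epsilon_1$ otherwise. Thus $\tilde A$ is nonsingular and

$$\|\tilde A^{-1}\|\le\max\{\gamma^2,1/\epsilon_1\}. \tag{4.1}$$

The first lemma contains the identity on which the proof rests.

**Lemma 4.1** *In the singular case $\tilde J$ is nonsingular, and the fallback direction $d=(u,w)$ and the vector $v$ satisfy*

$$(J^TJ+D)\,d=-g,\qquad \|v\|^2+2\,w^TD_2w\le\|F\|^2. \tag{4.2}$$

**Proof.** Let $u$ and $z=(w,v)$ be any solution of (3.3). Substitution gives

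$$\tilde Au+\tilde Bz=-A^TF_1,\qquad \tilde B^Tu+\tilde Pz=-\tilde F_2. \tag{4.3}$$

Put $r=F+Jd$, with blocks $r_1=F_1+Au+Bw$ and $r_2=F_2+Cu+Pw$. The three block rows of (4.3) read

$$A^Tr_1+C^Tv+D_1u=0,\qquad B^Tr_1+P^Tv+D_2w=0,\qquad v=r_2.$$

Hence $J^Tr=-Dd$, which is the equation in (4.2). It follows that

$$\|F\|^2=\|r-Jd\|^2=\|r\|^2+2\,d^TDd+\|Jd\|^2,$$

which gives the inequality in (4.2).

If $D_2=0$, then $\tilde J$ is safe and so nonsingular. If $D_2\ne0$, note that the calculation above is valid with any vector in place of $F$. Taking the zero vector shows that $\tilde Jz=0$ forces $v=0$ and $w=0$. □

**Lemma 4.2** *There are constants $K,c>0$, depending only on $M$ and the constants of the algorithm, such that every regular or fallback direction satisfies*

$$\|d\|\le K\|F\|,\qquad -g^Td\ge c\|g\|^2.$$

**Proof.** The matrices $A$, $B$, $C$ and $\tilde B$ are $O(1)$ by (2.1).

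Let $d$ be regular, so that $\|A^{-1}\|\le\gamma$ and $\|\hat J^{-1}\|\le\gamma$. By (3.1), $\|s\|\le\gamma\tau_2\|F\|$. By (3.2), first $w$ and then $u$ is $O(\|F\|)$. Also (3.2) gives $Jd=(As,-F_2)$, so by (3.1),

$$-g^Td=-F_1^TAs+\|F_2\|^2\ \ge\ \tau_1\|F\|^2\ \ge\ \tau_1\|g\|^2/M^2. \tag{4.4}$$

Let $d$ be the fallback direction. By (4.1), $\tilde s$ and the right hand side of the equation for $z$ in (3.3) are $O(\|F\|)$. Therefore $z=O(\|F\|)$: if $D_2=0$ this holds because $\tilde J$ is safe, and otherwise it holds by (4.2) and $\omega_{q+1}\ge\epsilon_2$. Then (3.3) and (4.1) give $u=O(\|F\|)$.

Finally, the symmetric matrix $H=J^TJ+D$ has its eigenvalues in $[0,h]$, where $h=M^2+\max\{\mu_1,\mu_2\}$. Since $Hd=-g$,

$$\|g\|^2=d^TH^2d\le h\,d^THd=-h\,g^Td.$$

Thus $c=\tau_1/h$ serves in both cases. □

### 4.2 Global convergence

The next lemma is the standard estimate for a Goldstein line search. We derive it from $F$ itself, since (2.1) does not make $g$ Lipschitz continuous on all of $\mathbb R^n$.

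**Lemma 4.3** *Suppose that $d\neq0$ and $\delta=-g^Td/\|d\|>0$, and let $\Lambda=M^2+L\|F(x)\|$. Then some $\lambda>0$ satisfies (3.5), and for every such $\lambda$,*

$$\|F(x)\|^2-\|F(x+\lambda d)\|^2\ge\alpha\,\delta^2/\Lambda.$$

**Proof.** The quotient $(\|F(x)\|^2-\|F(x+\lambda d)\|^2)/(-\lambda g^Td)$ is continuous for $\lambda>0$ and tends to $2$ as $\lambda\to0$. It is less than $\alpha$ for large $\lambda$, because its numerator is at most $\|F(x)\|^2$. So it takes a value in $[\alpha,\beta]$, and this is (3.5).

For such a $\lambda$, put $p=\lambda d$ and $e=F(x+p)-F(x)$. By (2.1), $\|e\|\le M\|p\|$ and $\|e-Jp\|\le\frac L2\|p\|^2$. The right inequality in (3.5) now gives

$$\beta\delta\|p\|\ \ge\ -2F^Te-\|e\|^2\ \ge\ 2\delta\|p\|-\Lambda\|p\|^2.$$

Hence $\|p\|\ge\delta/\Lambda$. By the left inequality in (3.5), the decrease is at least $\alpha\delta\|p\|\ge\alpha\delta^2/\Lambda$. □

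We can now prove [4, Theorem 4.15], together with the fact that the iteration can always be carried out.

**Theorem 4.4** *Let $F$ be continuously differentiable, with $J$ bounded and Lipschitz continuous as in (2.1). Then Algorithm B is well defined at every point where $J^TF\ne0$. For any starting point $x^0$, its iterates satisfy either*

(a) $J(x^k)^TF(x^k)=0$ *for some $k\ge0$, or*

(b) $\lim_{k\to\infty}J(x^k)^TF(x^k)=0$.

**Proof.** Where $g\ne0$, the direction exists by Lemma 4.1 and has $g^Td<0$ by Lemma 4.2 or (3.4). A step length then exists by Lemma 4.3.

Suppose that (a) fails, and write $g^k$ and $\delta_k$ for the values of $g$ and $\delta$ at iteration $k$. By (3.5), $\|F(x^k)\|\le R:=\|F(x^0)\|$ for all $k$. Summing the estimate of Lemma 4.3 gives

$$\alpha\sum_{k\ge0}\delta_k^2\le R^2(M^2+LR), \tag{4.5}$$

so $\delta_k\to0$. On the other hand, (3.4) and Lemma 4.2 give

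$$\delta_k\ge\min\left\{\sigma\|g^k\|,\ \frac{c}{KR}\|g^k\|^2\right\}.$$

Therefore $g^k\to0$. □

## 5 Summary and discussion

We have proved the global convergence theorem for Algorithm B under its original assumptions of a bounded, Lipschitz continuous Jacobian. The proof uses no formula for the inverse of a partitioned matrix and no outside convergence theorem. It never estimates $(J^TJ+D)^{-1}$, the inverse of the augmented matrix, or the inverse of the perturbed $\tilde J$. The saving comes from estimating only the vector that the algorithm computes, and from measuring it against $\|F\|$, which the line search keeps bounded. We have not revisited the local convergence results of [4] or its separate theorem for Algorithm A.

The argument of [4] passes through the sharper inequality $\delta_k\ge\theta\|g^k\|$ for a constant $\theta>0$. The theorem does not need this, but it can be recovered in a few lines. For a direction accepted by (3.4) it is immediate. For a regular direction, (4.4) and Lemma 4.2 give $\delta\ge\tau_1\|F\|/K\ge\tau_1\|g\|/(KM)$.

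For the fallback direction, split $g=(g_1,g_2)$ conformally with $(u,w)$, and put $z'=z-(0,F_2)=(w,\,Cu+Pw)$. Then $(u,z')$ solves (4.3) with the right hand sides replaced by $-g_1$ and $-(g_2,0)$. Eliminating $u$ and using (4.1), we get

$$u=O(\|g\|+\|z'\|),\qquad \tilde Jz'=O(\|g\|).$$

If $D_2=0$, then $\tilde J$ is safe and $z'=O(\|g\|)$. Otherwise,

$$\epsilon_2\|w\|^2+\|Cu+Pw\|^2\le d^T(J^TJ+D)d\le\|g\|\,\|d\|.$$

In both cases $\|d\|=O\big(\|g\|+\sqrt{\|g\|\,\|d\|}\big)$, and hence $\|d\|=O(\|g\|)$. With Lemma 4.2 this gives $\delta\ge\theta\|g\|$. By (4.5), we then also have $\sum_k\|g^k\|^2<\infty$.
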